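\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbf I}

\title{\bf Minimax Clustering of Short and Long Time Series in Autoregressive Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We cluster $I$ Gaussian AR($K-1$) series of length $n$ by their coefficients. The consistency theorem of Ren and Barnett (2020) for this model requires $n\to\infty$, a known number of groups and a common innovation variance within each group. We remove all three requirements and determine the optimal accuracy. For separated groups with proportions bounded below, a minimum distance estimator recovers the number of groups and estimates the coefficients at rate $(nI)^{-1/2}$ whenever $n\ge K$. Shorter series do not identify the coefficients. Our main theorem shows that, for all $n\ge K+2$ and all sufficiently large $I$, the minimax ratio of the misclassification risk to the oracle Bayes risk lies between $e^{cn/I}$ and $e^{Cn/I}$. The oracle risk is therefore attainable up to a factor $1+o(1)$ if and only if $n=o(I)$. Without separation, the minimax rate for the coefficient distribution of $G$ groups is $n^{-1/2}I^{-1/(4G-2)}$.
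\end{abstract}

\section{Introduction}

Sensor studies, surveys and disease surveillance produce one time series per individual. Some studies follow a few individuals for a long time, while others record a handful of values for very many individuals. The scale of the series often varies far more than their dynamics. Clustering by serial correlation pools information in all these designs, and its accuracy depends on two sample sizes, the length $n$ and the number of individuals $I$.

Existing theory can be divided by which of these is taken to be large. With $n$ fixed, the series are draws from a finite mixture and the aim is to estimate its parameters (Nguyen et al., 2017; Bakshi et al., 2023; Song et al., 2026). With $n$ large, each series nearly reveals its group and the aim is to recover the labels (Chen and Poor, 2022; Lee et al., 2025). Optimality results of the second kind concern the exponent of the error (Lu and Zhou, 2016; Dreveton et al., 2024). Even an optimal exponent leaves a factor $e^{o(n)}$ undetermined, and it says nothing about short series.

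Ren and Barnett (2020) fit a Wishart mixture model (WMM) to autocovariance matrices and obtain group coefficients from the Yule--Walker equations. Their main theorem is of the second kind. It gives consistency of memberships and coefficients, without a rate, when the number of groups is known and variances are constant within groups.

We propose an estimator for the same autoregressive mixture model that allows an arbitrary variance for every individual. Like the WMM, it needs only a summary of fixed dimension from each series. Its guarantees hold with the same constants for short and long series. In particular, we show that not knowing the group parameters multiplies the misclassification risk by $\exp(\Theta(n/I))$ in the minimax sense. The proofs rest on two inequalities that are uniform in $n$: an inverse bound for the mixture, and a bound on the probability near a decision boundary relative to the Bayes risk.

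Section \ref{methods} defines the model and the estimators and describes competing methods. Section \ref{results} states the results, and the Appendix proves them.

\section{Methods}\label{methods}

\subsection{Autoregressive Process and Notation}

Fix $p=K-1\ge1$ and $\varrho\in(0,1)$. Let $\Theta$ be the compact set of $\theta\in\R^p$ for which all roots of $x^p-\theta_1x^{p-1}-\dots-\theta_p$ have modulus at most $\varrho$. Every finite family of causal models lies in such a set. Let $\Gamma_\theta$ be the covariance matrix of $n$ consecutive values of the stationary AR process with coefficients $\theta$ and unit innovation variance. Write $A_\theta=\Gamma_\theta^{-1}$, $\Omega_\theta$ for the covariance matrix of $p$ consecutive values, and $\rho(\theta)\in\R^p$ for the autocorrelations at lags $1,\dots,p$.

We observe independent series
\[
\mathbf y_i\sim \mathrm N(0,\sigma_i^2\Gamma_{\Phi_{z_i}}),\qquad i=1,\dots,I .
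\]
The coefficients $\Phi_1,\dots,\Phi_G\in\Theta$, the labels $z_i\in\{1,\dots,G\}$ and the variances $\sigma_i^2>0$ are unknown and nonrandom. Together they form a \emph{configuration}. Random labels can be conditioned on, and series of unequal lengths can be cut to the shortest length. Put
\[
z_{ig}=1\{z_i=g\},\qquad \pi_g=I^{-1}\sum_i z_{ig},\qquad Q=\sum_g\pi_g\delta_{\Phi_g}.
\]
The class $\mathcal M(\delta,\alpha)$ consists of all configurations, with any $G$, such that $|\Phi_g-\Phi_h|\ge\delta$ for $g\ne h$ and $\pi_g\ge\alpha$ for all $g$.

Positive constants $c,C$ may change from line to line. They depend on $K,\varrho,\delta,\alpha$, or on $K,\varrho,G$ when there is no separation. They never depend on $n$, $I$ or the variances. We write $W_1$ for the first Wasserstein distance.

\subsection{Scale Free Autoregressive Mixture Model}

For $n\ge K$ and $y\in\R^n$, define the scatter matrix $\mathbf S=\sum_{t=1}^{n-p}y_{t:t+p}y_{t:t+p}^\top$. With $\mathbf a_\theta=(-\theta_p,\dots,-\theta_1,1)^\top$, the prediction error decomposition gives
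\begin{equation}\label{quad}
y^\top A_\theta y=\mathbf a_\theta^\top\mathbf S\,\mathbf a_\theta+y_{1:p}^\top\Omega_\theta^{-1}y_{1:p},
\qquad \det A_\theta=\det\Omega_\theta^{-1}.
\end{equation}
Whatever the variance, $u=y/|y|$ has the angular Gaussian density (Tyler, 1987)
\[
f_\theta(u)=(\det A_\theta)^{1/2}(u^\top A_\theta u)^{-n/2}
\]
with respect to the uniform probability on the sphere. By \eqref{quad}, $f_\theta(u)$ depends on $u$ only through the summary
\[
T=(\mathbf S,\ y_{1:p}y_{1:p}^\top)/|y|^2\in\R^{K^2+p^2}.
\]
Let $P_\theta$ be the law of $T$, let $P_{Q'}=\int P_\theta\,dQ'(\theta)$, and let $\hat P$ be the empirical law of $T_1,\dots,T_I$.

\subsubsection{Minimum Distance Estimator}

With $Z$ a standard normal vector, define
\[
D(P,P')=\sup_{\varphi\ 1\text{-Lipschitz}}\int E\varphi(t+Z/\sqrt n)\,(P-P')(dt).
\]
This is the smoothed Wasserstein distance, whose use for minimum distance estimation was studied by Goldfeld, Greenewald and Kato (2020). We take the bandwidth to match the noise level of one series. Let $\hat Q_k$ be a measurable minimizer of $D(\hat P,P_{Q'})$ over probability measures $Q'$ on $\Theta$ with at most $k$ atoms. It exists by continuity and compactness.

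\subsubsection{Selecting the Number of Clusters}

Given $\lambda>0$, let $\hat G$ be the least $k\le I$ with $D(\hat P,P_{\hat Q_k})\le\lambda$, or $I$ if there is none. Write $\hat Q_{\hat G}=\sum_g\hat\pi_g\delta_{\hat\Phi_g}$. The estimated and oracle soft memberships are
\[
\hat z_{ig}=\frac{\hat\pi_gf_{\hat\Phi_g}(u_i)}{\sum_h\hat\pi_hf_{\hat\Phi_h}(u_i)},
\qquad
z^*_{ig}=\frac{\pi_gf_{\Phi_g}(u_i)}{\sum_h\pi_hf_{\Phi_h}(u_i)}.
\]

\subsubsection{Cross-Fitted Memberships}

For hard clustering, split the individuals at random into $\min(n,I)$ folds whose sizes differ by at most one. For each fold, fit $\hat Q_{\hat G}$ to the other folds with $\lambda=I^{-1/4}$. Assign each member $i$ of the fold to the atom that maximizes $\hat\pi_gf_{\hat\Phi_g}(u_i)$. Finally, give each atom the label of the nearest atom in the fit for the first fold. We call the result $\hat z^{\rm cf}$. It uses no knowledge of $G$, $\delta$, $\alpha$ or the variances.

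\subsection{Competing Methods}

The WMM itself is inconsistent for short series. Take $G=p=1$, equal variances and the usual sample autocovariances. As $I\to\infty$, its pooled Yule--Walker estimate tends to $(1-1/n)\Phi_1$.

Nguyen et al.\ (2017) obtain a consistent root of the pseudolikelihood equations for fixed $n$ and group level variances. Song et al.\ (2026) prove identification and consistency in short panels whose variance and dynamic parameters have finite support. Roizman et al.\ (2019) give an EM-like algorithm with a free scale for each observation. For mixtures of Markov chains, Lee et al.\ (2025) give a lower bound and a nearly optimal algorithm. Dreveton et al.\ (2024) prove a general lower bound $\exp\{-(1+o(1))\,\mathrm{Chernoff}\}$ when the Chernoff information diverges, and they attain it for Laplace and exponential family mixtures with independent coordinates. Theorem \ref{main} bounds the ratio to the Bayes risk itself, from both sides.

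The closest work on estimation is Wei and Nguyen (2022), on mixtures of conditionally i.i.d.\ sequences with a known number of components. They prove local first order inverse bounds beyond an identifiable length. For bounded lengths they deduce posterior contraction of the atoms at rate $(nI)^{-1/2}$, up to a logarithm. Our Lemma \ref{inverse} borrows their use of the central limit theorem inside a compactness argument. It is global, it allows atoms to collide, and it holds down to the shortest possible length. The exponent $1/(4G-2)$ for a fixed kernel is due to Heinrich and Kahn (2018), and we use the moment comparison idea of Wu and Yang (2020).

\section{Results}\label{results}

\subsection{Consistency}

We first recall the result to be improved. Our proofs do not use it.

\begin{theorem}[Ren and Barnett, 2020, Theorem 3.2]\label{old}
Suppose that the series are causal stationary AR($K-1$) processes, that $G$ is correctly specified, and that $\sigma_i^2$ is constant within groups. If all lengths tend to infinity, then the WMM memberships and coefficients converge in probability to $z_{ig}$ and $\Phi_g$.
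\end{theorem}

Variances are nuisance parameters for us, so groups are defined by their coefficients alone. For such groups, it is enough that the total number of observations grows.

\begin{theorem}\label{cons}
There is $\lambda_0>0$ such that the following holds for all $n\ge K$, $I\ge1$, $0<t\le\lambda\le\lambda_0$ and every configuration in $\mathcal M(\delta,\alpha)$. With probability at least $1-Ce^{-cnIt^2}$, we have $\hat G=G$ and, after relabelling,
\[
\max_g\big(|\hat\Phi_g-\Phi_g|+|\hat\pi_g-\pi_g|\big)\le Ct .
\]
If $\lambda=(nI)^{-1/4}$ and $nI\to\infty$ in any manner with $n\ge K$, then
\[
\Pr(\hat G=G)\to1,\qquad \hat\Phi_g-\Phi_g=O_P\big((nI)^{-1/2}\big),\qquad \hat z_{ig}-z_{ig}^*\stackrel{P}{\to}0 .
\]
If also $n\to\infty$, then $\hat z_{ig}-z_{ig}\stackrel{P}{\to}0$. For $n<K$ the coefficients are not identifiable, even when $G=1$.
\end{theorem}

\subsection{Optimal Misclassification Risk}

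Let $\ell(\hat z,z)$ be the fraction of misclassified individuals, minimized over permutations of the label names. The benchmark is the risk of the Bayes rule based on $u_i$ when $G$, the coefficients and the proportions are known:
\[
R^*=1-\int\max_g\pi_gf_{\Phi_g}(u)\,du .
\]
This is the compound decision benchmark of Robbins (1951). Our main result is the following.

\begin{theorem}\label{main}
Let $0<\delta<2\varrho$ and $0<\alpha<1/2$, and let $\mathcal M$ be the set of configurations in $\mathcal M(\delta,\alpha)$ with $G\ge2$.
\begin{enumerate}
\item[(a)] For all $n\ge K+2$, $I\ge2$ and every configuration in $\mathcal M$,
\[
E\,\ell(\hat z^{\rm cf},z)\le R^*\exp(Cn/I).
\]
For $n\in\{K,K+1\}$, the risk is at most $R^*(1+CI^{-3/4})$.
\item[(b)] There is a constant $I_0$ such that, for all $n\ge K+2$ and $I\ge I_0$,
\[
\inf_{\hat z}\ \sup_{\mathcal M}\ \frac{E\,\ell(\hat z,z)}{R^*}\ \ge\ \exp(cn/I).
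\]
The infimum is over all randomized procedures based on $\mathbf y_1,\dots,\mathbf y_I$. The bound holds even if it is known that $G=2$.
\end{enumerate}
\end{theorem}

For fixed $n\ge K+2$, the minimax excess risk has order $1/I$. When $n=o(I)$, the risk is $R^*\{1+O(n/I)\}$, however small $R^*$ may be. When $n/I\to\infty$, every procedure loses an unbounded factor on some configuration. In that regime the cost to the error exponent per observation has exact order $1/I$.

\subsection{Groups without Separation}

When groups may be arbitrarily close or small, the labels cannot be recovered uniformly. The distribution $Q$ of the coefficients can still be estimated.

\begin{theorem}\label{nosep}
Fix $G\ge1$. For all $n\ge K$ and $I\ge1$,
\[
c\,n^{-1/2}I^{-\frac1{4G-2}}\le\inf_{\tilde Q}\sup E\,W_1(\tilde Q,Q)\le\sup E\,W_1(\hat Q_G,Q)\le C\,n^{-1/2}I^{-\frac1{4G-2}},
\]
where the suprema are over all configurations with at most $G$ groups. The lower bound holds even if all variances are known to equal one.
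\end{theorem}

Thus lack of separation changes the power of $I$ and leaves the power of $n$ unchanged. The proofs are in Appendices \ref{app1}--\ref{app3}.

\section{Conclusion}

Autoregressive mixtures with arbitrary individual variances can be learned from $K$ observations per individual, and not from fewer. From length $K+2$ onward, the ratio $n/I$ determines how closely clustering can approach the oracle.

We have not determined the best constants, or the optimal excess risk at the two lengths $K$ and $K+1$. Some constants come from compactness and are not explicit. The results concern a global minimum distance fit, and we make no claim about the convergence of EM iterations.

\appendix
\bigskip
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proof of Theorem \ref{cons}}\label{app1}

Our estimators are scale free, so we take $\sigma_i=1$ in all upper bounds. Define $\Theta^+$ like $\Theta$, with $(1+\varrho)/2$ in place of $\varrho$. It contains a neighbourhood of $\Theta$. The following facts hold uniformly over $\Theta^+$ and $n\ge K$.

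\smallskip\noindent\textbf{(F1)} The spectral densities are bounded above and below and are Lipschitz in $\theta$. Hence $\Gamma_\theta$ and $A_\theta$ have eigenvalues in $[c,C]$ and are Lipschitz in operator norm. By \eqref{quad}, $\det A_\theta\in[c,C]$, and $A_\theta$ is banded with entries from a finite list of smooth functions. Each $\theta$-derivative of $A_\theta$ therefore has bounded norm. It follows that
\[
|\log f_\theta|\le Cn,\qquad|\log f_\theta-\log f_{\theta'}|\le Cn|\theta-\theta'|,
\]
and that the Kullback--Leibler divergence between $\mathrm N(0,\Gamma_\theta)$ and $\mathrm N(0,\Gamma_{\theta'})$ is at most $Cn|\theta-\theta'|^2$.

\smallskip\noindent\textbf{(F2)} Let $\tau(\theta)$ consist of the $K\times K$ autocorrelation matrix and a zero block. By the Yule--Walker equations, $\rho$ is a diffeomorphism of the causal region onto its image, and $\rho$ and $\tau$ are bi-Lipschitz on $\Theta^+$. Each coordinate of $T-\tau(\theta)$ equals $y^\top My/|y|^2$ with $\|M\|\le2$ and $|Ey^\top My|\le C$. For a standard normal vector $\xi$, the Hanson--Wright inequality (Rudelson and Vershynin, 2013) states that
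\[
\Pr(|\xi^\top M\xi-\operatorname{tr}M|>s)\le2\exp\{-c\min(s^2/\|M\|_F^2,\ s/\|M\|)\}.
\]
Apply it to the numerator and the denominator. Since $T$ is bounded, we obtain
\begin{equation}\label{subg}
\Pr\nolimits_\theta(|T-\tau(\theta)|>t)\le Ce^{-cnt^2},\qquad t>0 .
\end{equation}

\smallskip\noindent\textbf{(F3)} Let $p_h$ be the density of $\mathrm N(0,\Gamma_{\theta+h/\sqrt n})$. A first $h$-derivative of $\log p_h$ is $n^{-1/2}$ times a centred quadratic form of bounded operator norm. A derivative of order $k\ge2$ is at most $Cn^{-k/2}(1+|y|^2)$ in modulus. So, for each multi-index $\beta$, every moment of $\partial^\beta p_h/p_h$ under $p_h$ is bounded. By Cauchy--Schwarz, any $F$ that does not depend on $h$ and has bounded second moments satisfies
\begin{equation}\label{deriv}
|\partial_h^\beta E_hF|\le C_\beta(E_hF^2)^{1/2}.
\end{equation}

\begin{lemma}\label{conc}
For a configuration with at most $G$ groups, $\Delta=D(\hat P,P_Q)$ satisfies $\Pr(\Delta>t)\le Ce^{-cnIt^2}$ for all $t>0$.
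\end{lemma}

\begin{proof}
We bound the mean as in Goldfeld, Greenewald, Niles-Weed and Polyanskiy (2020). Let $\hat P_g$ be the empirical law of group $g$. Let $X=\sqrt n\{T-\tau(\Phi_g)\}$ with $T\sim P_{\Phi_g}$, and let $\mathfrak n$ be the density of $Z$. Subtract from each test function its value at $\tau(\Phi_g)$, and bound the mean deviation of the smoothed empirical density by its standard deviation. This gives
\[
E\,D(\hat P_g,P_{\Phi_g})\le(nI\pi_g)^{-1/2}\int|x|\,\{E\,\mathfrak n(x-X)^2\}^{1/2}dx .
\]
By \eqref{subg}, $E\,\mathfrak n(x-X)^2\le Ce^{-c|x|^2}$. Summing with weights $\pi_g$ gives $E\Delta\le C\sqrt{G/(nI)}$.

Replacing $T_i$ by $T_i'$ changes $\Delta$ by at most $|T_i-T_i'|/I$. The $i$th Doob martingale difference of $\Delta$ is thus bounded by $I^{-1}\{|T_i-\tau(\Phi_{z_i})|+Cn^{-1/2}\}$. By \eqref{subg}, its conditional moment generating function is at most $\exp\{Cs^2/(nI^2)\}$. Multiplying these bounds gives $\Pr(\Delta>E\Delta+t)\le e^{-cnIt^2}$, and the lemma follows.
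\end{proof}

\begin{lemma}\label{inverse}
Fix integers $m,r\ge1$ and $\delta'>0$. Let $Q,Q'$ be probability measures on $\Theta$ whose supports together have at most $m$ points, with at most $r+1$ in any set of diameter less than $\delta'$. Put $w=\sqrt n\,W_1(Q,Q')$ and $d=\sqrt n\,D(P_Q,P_{Q'})$. Then
\[
w\le C(d+d^{1/r})\qquad\text{for all }n\ge K,
\]
where $C$ depends only on $K,\varrho,m,r,\delta'$.
\end{lemma}

\begin{proof}
Suppose not, and take a sequence of triples $(n,Q,Q')$ whose $j$th member has $w>j(d+d^{1/r})$. We pass to subsequences freely. Constants in this proof may depend on the subsequence, but not on $j$.

We may assume that the number of support points is constant, that each of them converges, and that either $n$ is constant or $n\to\infty$. If $n$ is constant, divide the points into classes by their limits, and let $\theta_k$ be the limit of class $k$. If $n\to\infty$, arrange that $\sqrt n|\theta-\theta'|$ converges in $[0,\infty]$ for each pair of points. Put two points in the same class when this limit is finite, and let $\theta_k$ be a member of class $k$. In both cases each class has at most $r+1$ points.

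Let $\nu=Q-Q'$, and let $\nu_k$ be its restriction to class $k$, written in the coordinate $h=\sqrt n(\theta-\theta_k)$. There is a fixed closed ball $B$ about $0$ such that eventually each $\nu_k$ is supported in $B$ and the sets $\theta_k+B/\sqrt n$ are disjoint subsets of $\Theta^+$. Set
\[
N=\max_k\max_{|\beta|\le r}\Big|\int h^\beta\,d\nu_k\Big| .
\]
For $\psi\in C^r(B)$ and $h_0,\dots,h_r\in B$, the Kergin polynomial
\[
h\mapsto\sum_{l=0}^r\int_{\Sigma_l}\psi^{(l)}(s_0h_0+\dots+s_lh_l)[h-h_0,\dots,h-h_{l-1}]\,ds
\]
agrees with $\psi$ at $h_0,\dots,h_r$ (Micchelli and Milman, 1980). Here $\Sigma_l$ is the standard simplex, with mass $1/l!$. The polynomial has degree at most $r$ and coefficients bounded by $C\|\psi\|_{C^r(B)}$. Therefore
\begin{equation}\label{kergin}
\Big|\int\psi\,d\nu_k\Big|\le CN\|\psi\|_{C^r(B)} .
\end{equation}
In particular $N>0$, since $\nu\ne0$.

\emph{Step 1: $w\le C(d+N+N^{1/r})$.} Let $v$ be a 1-Lipschitz function on $\R^p$. The function $h\mapsto\sqrt n\{v(\theta_k+h/\sqrt n)-v(\theta_k)\}$ is 1-Lipschitz and vanishes at $0$. Mollifying it at scale $\epsilon\le1$ changes it by at most $\epsilon$ and gives $C^r(B)$ norm at most $C\epsilon^{1-r}$. Taking $\epsilon=\min(1,N^{1/r})$ and using \eqref{kergin}, we get
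\begin{equation}\label{small}
\sqrt n\int v\,d\nu=\sqrt n\sum_kv(\theta_k)\nu_k(B)+O(N+N^{1/r}).
\end{equation}
By (F2) and Lipschitz extension, there is a $C$-Lipschitz $\varphi$ with $\varphi\circ\tau=v$ on $\Theta$. Let $\psi(\theta)=\sqrt nE_\theta\varphi(T+Z/\sqrt n)$, so that $|\int\psi\,d\nu|\le Cd$. Apply \eqref{subg} and \eqref{deriv} to $F=\sqrt n\{\varphi(T+Z/\sqrt n)-\varphi(\tau(\theta_k))\}$. They show that $h\mapsto\psi(\theta_k+h/\sqrt n)-\sqrt n\,v(\theta_k)$ is bounded in $C^r(B)$. By \eqref{kergin}, the first term on the right of \eqref{small} equals $\int\psi\,d\nu+O(N)$. Kantorovich duality now proves the claim.

By Step 1 and the choice of the sequence, $d/N\to0$. By \eqref{kergin}, we may assume that each $\nu_k/N$ converges weak-$*$ to a bounded functional $\Lambda_k$ on the separable space $C^r(B)$. By the definition of $N$, some $\Lambda_k$ is nonzero on a monomial. We show that this is impossible.

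\emph{Step 2: $n$ constant.} The supports of the $\nu_k$ shrink to $0$. In the original coordinates, $\Lambda=\lim\nu/N$ is thus a nonzero distribution supported on $\{\theta_k\}$, that is, a finite combination of derivatives of point masses.

Put $b(u)=\Lambda(\theta\mapsto f_\theta(u))$. As $d/N\to0$, we have $\int E\varphi(T(u)+Z/\sqrt n)\,b(u)\,du=0$ for all Lipschitz $\varphi$. Taking sines and cosines shows that the image of $b(u)\,du$ under $T$ is zero. Since $b$ is a bounded function of $T$, it follows that $\int b^2du=0$. So $\Lambda$ annihilates $\theta\mapsto\int Ff_\theta\,du$ for every integrable $F$. In particular it annihilates constants.

Let $s\in\R^p$ be small. The Fej\'er--Riesz factorization of a positive cosine polynomial gives $x\in\R^K$ with
\[
\Big|\sum_{l=1}^Kx_le^{\mathrm il\omega}\Big|^2=1+\sum_{l=1}^ps_l\cos l\omega .
\]
Because $n\ge K$, we may take $F(u)=\log|x^\top u_{1:K}|-\log|u_1|$. This function is integrable and scale invariant, so
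\[
\int Ff_\theta\,du=\tfrac12\log\frac{\operatorname{Var}_\theta(x^\top y_{1:K})}{\operatorname{Var}_\theta(y_1)}=\tfrac12\log\{1+s^\top\rho(\theta)\}.
\]
Differentiating at $s=0$ shows that $\Lambda$ annihilates all polynomials in $\rho(\theta)$. The map $\rho$ is a diffeomorphism, and a polynomial can have any prescribed finite set of derivatives at finitely many points. Hence $\Lambda=0$, a contradiction.

\emph{Step 3: $n\to\infty$.} Fix $k$. Let $\hat\rho=(\mathbf S_{12},\dots,\mathbf S_{1K})/|y|^2$, a subvector of $T$. Under $\theta=\theta_k+h/\sqrt n$, each coordinate of $\sqrt n\{\hat\rho-\rho(\theta)\}$ has the form $n^{-1/2}y^\top My/(|y|^2/n)$, with $M$ as in (F2). The denominator tends in probability to a positive constant. The numerators have means $O(n^{-1/2})$ and joint cumulants of order $l\ge3$ of size $O(n^{1-l/2})$. By (F1), their covariance matrix is bounded and varies by $O(n^{-1/2})$ over $h\in B$. So along a subsequence, for every $h\in B$,
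\[
\sqrt n\{\hat\rho-\rho(\theta_k)\}\ \Rightarrow\ \mathrm N(Jh,V).
\]
Here $V$ does not depend on $h$, and $J$ is the invertible Jacobian of $\rho$ at $\lim\theta_k$.

For smooth, compactly supported $\varphi$ on $\R^p$, put
\[
\psi(\theta)=E_\theta\varphi\big(\sqrt n\{\hat\rho-\rho(\theta_k)\}+Z'\big),
\]
where $Z'$ is the matching subvector of $Z$. Then $|\int\psi\,d\nu|\le Cd=o(N)$. On the ball of class $k$, $\psi$ tends pointwise to $h\mapsto E\varphi(Jh+Y)$, where $Y\sim\mathrm N(0,V+\Id)$. On every other ball it tends to $0$, by (F2). By \eqref{deriv} these functions are bounded in $C^{r+1}(B)$, so they converge in $C^r(B)$ by Arzel\`a--Ascoli. Hence $\Lambda_k(h\mapsto E\varphi(Jh+Y))=0$.

Let $\varphi$ run through smooth cutoffs of $e^{\mathrm i\omega^\top x}$ on growing balls. Since $Ee^{\mathrm i\omega^\top Y}\neq0$, we get $\Lambda_k(e^{\mathrm i\omega^\top Jh})=0$ for all $\omega$. Differentiating in $\omega$ shows that $\Lambda_k$ vanishes on all monomials. This holds for every $k$, a contradiction.
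\end{proof}

\begin{proof}[Proof of Theorem \ref{cons}]
Note that $G\le1/\alpha$. Suppose $\Delta\le\lambda$. Then $\hat G\le G$ and $D(P_Q,P_{\hat Q_{\hat G}})\le2\lambda$. Lemma \ref{inverse} with $r=2G-1$ gives
\[
W_1(Q,\hat Q_{\hat G})\le C(\lambda+\lambda^{1/r})<\alpha\delta/4
\]
if $\lambda_0$ is small. Each of the disjoint open balls of radius $\delta/4$ about the $\Phi_g$ must then contain a fitted atom. So $\hat G=G$, and each ball contains exactly one fitted atom, which we call $\hat\Phi_g$.

Now $D(P_Q,P_{\hat Q_G})\le2\Delta$, and Lemma \ref{inverse} applies with $r=1$ and $\delta'=\delta/2$. Thus $W_1(Q,\hat Q_G)\le C\Delta$. Any coupling moves the mass at $\Phi_g$ by at least $|\hat\Phi_g-\Phi_g|$, and it moves mass $|\hat\pi_g-\pi_g|$ by at least $\delta/2$. We conclude that
\begin{equation}\label{det}
\Delta\le\lambda\le\lambda_0\quad\Longrightarrow\quad\hat G=G,\quad\max_g\big(|\hat\Phi_g-\Phi_g|+|\hat\pi_g-\pi_g|\big)\le C\Delta .
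\end{equation}
Lemma \ref{conc} now gives the tail bound and the claims about $\hat G$ and $\hat\Phi_g$.

By (F1), $\log(\hat\pi_gf_{\hat\Phi_g})-\log(\pi_gf_{\Phi_g})=O_P(\sqrt{n/I})$ uniformly in $u$. If $n$ is bounded, this gives $\hat z_{ig}-z^*_{ig}\to0$ in probability. If $n\to\infty$ and $z_i=g\ne h$, then \eqref{quad} and \eqref{subg} give
\[
\frac2n\log\frac{f_{\Phi_g}(u_i)}{f_{\Phi_h}(u_i)}=\log\{1+(\Phi_g-\Phi_h)^\top\Omega_{\Phi_g}(\Phi_g-\Phi_h)\}+o_P(1)\ge c+o_P(1).
\]
As $\sqrt{n/I}=o(n)$, both $\hat z_{ig}$ and $z^*_{ig}$ tend to $1$ in probability. A subsequence argument covers all other ways in which $nI\to\infty$.

Finally, take $\theta=(0,\dots,0,\phi)$ with $|\phi|\le\varrho^p$, and $\sigma^2=1-\phi^2$. Any $n<K$ consecutive values are then independent standard normals, whatever $\phi$ is.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{app2}

Margin conditions are the usual route to fast rates for plug-in classifiers (Audibert and Tsybakov, 2007). We need one that holds relative to the Bayes risk and uniformly in $n$.

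\begin{lemma}\label{margin}
Let $\theta,\theta'\in\Theta$ with $|\theta-\theta'|\ge\delta$. Put $L=\log(f_\theta/f_{\theta'})$ and $\mathcal A=\int\min(f_\theta,f_{\theta'})\,du$, and fix $B>0$. If $n\ge K+2$, then every interval $J\subset[-B,B]$ satisfies
\begin{equation}\label{m1}
\Pr\nolimits_\theta(L\in J)\le C_B\,|J|\,\mathcal A ,
\end{equation}
and
\begin{equation}\label{m2}
\mathcal A\le Cn^{-1/2}\det\{(A_\theta+A_{\theta'})/2\}^{-1/2}.
\end{equation}
If $n\in\{K,K+1\}$, then \eqref{m1} holds with $|J|^{1/2}$ in place of $|J|$.
\end{lemma}

\begin{proof}
Write $A=A_\theta$, $A'=A_{\theta'}$ and $A_{(s)}=(1-s)A+sA'$ for $s\in[0,1]$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $M=A_{(s)}^{-1/2}(A'-A)A_{(s)}^{-1/2}$. They are bounded by (F1).

\emph{Step 1: there is $m\ge cn$, with $m\ge3$ if $n\ge K+2$, such that for every real $w$ at least $m$ of the numbers $|\mu_j-w|$ exceed $c$.} With $b_1=1-sw$ and $b_2=1+(1-s)w$,
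\[
M-w\Id=A_{(s)}^{-1/2}A'HAA_{(s)}^{-1/2},\qquad H=b_1\Gamma_\theta-b_2\Gamma_{\theta'} .
\]
Since $(1-s)b_1+sb_2=1$, we have $\max(|b_1|,|b_2|)\ge1$. It therefore suffices to prove the claim for the singular values of $H$, over all pairs with $\max(|b_1|,|b_2|)=1$.

Let $a,a'$ be the two AR polynomials. The Toeplitz matrix $H$ has symbol $\mathfrak h=b/|aa'|^2$ on the circle $|\zeta|=1$, where $b=b_1|a'|^2-b_2|a|^2$ is a real trigonometric polynomial of degree at most $p$. It is nonzero because $\rho(\theta)\ne\rho(\theta')$. So $\int b\mathfrak h>0$, and some Fourier coefficient of $\mathfrak h$ of order at most $p$ is nonzero. By compactness, $\|H\|_F^2\ge c(n-p)\ge cn/K$. Since $\|H\|\le C$, at least $cn$ singular values exceed $c$.

To get $m\ge3$, only finitely many $n$ remain. By compactness it suffices to show that $\operatorname{rank}H\ge3$ when $n\ge p+3$. Suppose that $\dim\ker H\ge n-2$, and identify vectors with polynomials in $\zeta$ of degree less than $n$. We claim that there is $v\ne0$ of degree at most $2$ with
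\begin{equation}\label{shift}
\zeta^jv\in\ker H,\qquad 0\le j\le n-3 .
\end{equation}
This is a case of the known structure of Toeplitz kernels (Heinig and Rost, 1984), and it has a short proof. Suppose that all kernel vectors have first coordinate zero. By symmetry under reversal, they also have last coordinate zero, and $v=\zeta$ works by counting dimensions. Otherwise, fix $x'\in\ker H$ with nonzero first coordinate. If $x\in\ker H$ has degree at most $n-2$, the Toeplitz form shows that $H(\zeta x)$ vanishes outside its first coordinate. That coordinate also vanishes, because $x'^\top H=0$. By counting dimensions, the kernel contains some $v\neq0$ of degree at most $2$, and \eqref{shift} follows by induction.

By \eqref{shift}, $\int\zeta^jv\mathfrak h=0$ for $-(n-1)\le j\le n-3$. The exponents in $\bar vb$ lie in $[-p-2,p]$, which is inside this range. Hence $\int|v|^2b^2/|aa'|^2=0$, a contradiction.

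\emph{Step 2: a density bound.} Let $f_{(s)}$ be the angular Gaussian density with precision matrix $A_{(s)}$, and put
\[
W=\frac{u^\top(A'-A)u}{u^\top A_{(s)}u}.
\]
Under $f_{(s)}$, $W$ has the law of $\sum_j\mu_j\xi_j^2/|\xi|^2$ with $\xi$ standard normal. Let $\chi_w(t)=\prod_j\{1-2\mathrm it(\mu_j-w)\}^{-1/2}$ be the characteristic function of $\sum_j(\mu_j-w)\xi_j^2$. The inversion formula of Gil-Pelaez (1951) gives
\[
F(w):=\Pr\nolimits_{(s)}(W\le w)=\frac12-\frac1\pi\int_0^\infty\frac{\operatorname{Im}\chi_w(t)}t\,dt .
\]
We have $|\partial_w\chi_w|\le nt|\chi_w|$, and $|\chi_w(t)|\le(1+ct^2)^{-m/4}$ by Step 1. Therefore
\[
|F(w)-F(w')|\le\int_0^\infty\min(2/t,\ n|w-w'|)\,(1+ct^2)^{-m/4}dt .
\]
For $n\ge K+2$ this is at most $C\sqrt n\,|w-w'|$. For $n\in\{K,K+1\}$ it is at most $C|w-w'|^{1/2}$, since $m\ge1$.

\emph{Step 3: change of measure.} The ratios
\[
\frac{u^\top Au}{u^\top A_{(s)}u}=1-sW,\qquad\frac{u^\top A'u}{u^\top A_{(s)}u}=1+(1-s)W
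\]
lie in $[c,C]$, and
\[
L=\frac12\log\frac{\det A}{\det A'}+\frac n2\log\frac{1+(1-s)W}{1-sW}.
\]
The first term is bounded. Also $dL/dW\asymp n$ on the smallest interval that contains $0$ and the range of $W$. So $\{L\in J\}$ confines $W$ to an interval of length at most $C|J|/n$ inside $[-C_B/n,C_B/n]$. On any set where $n|W|$ is bounded, both $f_\theta$ and $f_{\theta'}$ are within constant factors of $(\det A_{(s)})^{-1/2}f_{(s)}$. For $n\ge K+2$ and every $s$, Step 2 thus gives
\begin{equation}\label{up}
\Pr\nolimits_\theta(L\in J)\le C_B|J|\,n^{-1/2}(\det A_{(s)})^{-1/2}.
\end{equation}
For $n\in\{K,K+1\}$, the bound is $C_B|J|^{1/2}$. When $n$ is bounded, $\mathcal A\ge c$ and $\det A_{(s)}\ge c$, so both versions of \eqref{m1} follow.

Now let $n$ be large. The function $s\mapsto\log\det A_{(s)}$ is bounded at $0$ and $1$, and its second derivative is $-\sum\mu_j^2\le-cn$. It therefore has an interior maximum, at which $\sum\mu_j=0$. Use this $s$. The sum $\sum\mu_j\xi_j^2$ has mean zero and variance of order $n$. By the Berry--Esseen theorem, for a large constant $B'$ and all large $n$,
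\[
\Pr\Big(\big|\textstyle\sum_j\mu_j\xi_j^2\big|\le B'\Big)\ge(cB'-C)n^{-1/2}\ge2n^{-1/2}.
\]
As $\Pr(|\xi|^2<n/2)\le e^{-n/16}$, we get $\Pr_{(s)}(|W|\le2B'/n)\ge n^{-1/2}$. Hence $\mathcal A\ge cn^{-1/2}(\det A_{(s)})^{-1/2}$. With \eqref{up}, this proves \eqref{m1}.

Finally, for $s=1/2$,
\[
\min(f_\theta,f_{\theta'})\le C(\det A_{(1/2)})^{-1/2}(1+|W|/2)^{-n/2}f_{(1/2)} .
\]
The density of $W$ is at most $C\sqrt n$, and $\int(1+|w|/2)^{-n/2}dw=8/(n-2)$. This proves \eqref{m2}.
\end{proof}

\subsection{Upper Bound}

Write $f_g=f_{\Phi_g}$. For $g\ne h$, (F1) gives
\begin{equation}\label{Rlow}
R^*\ge\int\min(\pi_gf_g,\pi_hf_h)\ge\alpha\int\min(f_g,f_h)\ge e^{-Cn}.
\end{equation}
So part (a) is trivial for bounded $I$, and we assume that $I$ exceeds a large constant. Suppose first that $n\ge K+2$.

\emph{Step 1: stability of the Bayes rule.} For a rule $\hat g(u)$ and a probability vector $\pi'$, let $R(\pi',\hat g)=\sum_k\pi'_k\int_{\hat g\ne k}f_k$. Let $g^*(u)$ maximize $\pi_gf_g(u)$. Let $\hat g(u)$ maximize scores whose logarithms are uniformly within $\eta$ of $\log(\pi_gf_g)$.

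For $g\ne h$, put $E_{gh}=\{g^*=g,\ \hat g=h\}$. On this set $0\le\log(\pi_gf_g/\pi_hf_h)\le2\eta$. Using \eqref{Rlow}, together with \eqref{m1} when $\eta\le1$, we find for every $k$ that
\begin{equation}\label{dis}
\int_{E_{gh}}\pi_kf_k\le\int_{E_{gh}}\pi_gf_g\le C\eta e^{2\eta}R^* .
\end{equation}
Also
\[
R(\pi,\hat g)-R(\pi,g^*)=\sum_{g\ne h}\int_{E_{gh}}(\pi_gf_g-\pi_hf_h)\le2\eta\sum_{g\ne h}\int_{E_{gh}}\pi_gf_g .
\]
Replacing $\pi$ by $\pi'$ changes the left side by at most $\sum_k|\pi_k'-\pi_k|\int_{\hat g\ne g^*}f_k$. Hence
\begin{equation}\label{stab}
R(\pi',\hat g)\le R(\pi',g^*)+C(\eta+|\pi'-\pi|)\,\eta e^{2\eta}R^* .
\end{equation}

\emph{Step 2: bad folds.} Consider a fold of size $b$ with group proportions $\pi'$. Its training set has at least $I/3$ members. Denote the training proportions by $\pi''$, and the training value of $\Delta$ by $\Delta''$. Call the fold good if $\min_g\pi''_g\ge\alpha/2$ and $\Delta''\le I^{-1/4}$.

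If $n\ge4/\alpha$, then $b\le\alpha I/2$ and the first condition always holds. If $n<4/\alpha$, it fails with probability at most $Ce^{-cnI}$, by Hoeffding's inequality for sampling without replacement. Lemma \ref{conc}, applied given the partition, handles the second condition. There are at most $n$ folds, so by \eqref{Rlow},
\[
\Pr(\text{some fold is bad})\le Cne^{-cn\sqrt I}\le R^*n/I .
\]
If all folds are good, then \eqref{det}, with $\alpha/2$ in place of $\alpha$, shows that every fit has $G$ atoms, each within $\delta/4$ of its own $\Phi_g$. The labels are then matched correctly across folds.

\emph{Step 3: good folds.} Put $x=n/I$, $X=n\Delta''$ and $Y=|\pi'-\pi|$. We have $|\pi''-\pi|\le2Y$. By \eqref{det} and (F1), the rule used on a good fold satisfies Step 1 with $\eta=C(X+Y)$.

Given the partition, this rule is independent of the series in the fold. Its conditional error rate is therefore $R(\pi',\hat g)$. The partition is random, so $E\pi'=\pi$, $ER(\pi',g^*)=R^*$ and $EY^2\le1/b\le2x$. Also $Y\le\sqrt2$. Given the partition, $\Pr(X>t)\le Ce^{-ct^2/x}$, which implies $Ee^{CX}\le C'e^{C'x}$ and $EX^2e^{CX}\le C'xe^{C'x}$. Now \eqref{stab} yields
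\[
E\big[1_{\rm good}R(\pi',\hat g)\big]\le R^*\big\{1+CE[(X^2+Y^2)e^{CX}]\big\}\le R^*(1+Cxe^{Cx}).
\]
Average over the folds, weighting by size, and add the probability of a bad fold. Since $1+Cxe^{Cx}\le e^{2Cx}$, this proves the first claim of (a).

For $n\in\{K,K+1\}$, the factor $\eta$ in \eqref{dis} becomes $\eta^{1/2}$. The same argument bounds the relative excess by $CE[(X+Y)^{3/2}e^{CX}]+C/I\le CI^{-3/4}$. \qed

\subsection{Lower Bound}

Let $\phi=\delta/2$ and $\epsilon=\kappa\max\{(nI)^{-1/2},I^{-1}\}$, where $\kappa\le\min(\phi/2,\varrho-\phi)$ is a small constant. We identify a scalar $\beta$ with $(\beta,0,\dots,0)$. Our prior draws independent uniform labels in $\{1,2\}$ and, independently, a uniform sign. The coefficients are
\[
(\Phi_1,\Phi_2)=(\phi+\epsilon,-\phi+\epsilon)\ \text{ under }+,\qquad(\Phi_1,\Phi_2)=(\phi-\epsilon,-\phi-\epsilon)\ \text{ under }-.
\]
Denote the corresponding densities by $f_1^\pm,f_2^\pm$. With $r=\sum_{t<n}u_tu_{t+1}$ and $q=u_1^2+u_n^2$,
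\begin{equation}\label{ar1}
f_\beta(u)=(1-\beta^2)^{1/2}\{1-2\beta r+\beta^2(1-q)\}^{-n/2}.
\end{equation}
The map $u_t\mapsto(-1)^tu_t$ exchanges $f_\beta$ and $f_{-\beta}$. So $R_0=\frac12\int\min(f_1^\pm,f_2^\pm)$ does not depend on the sign.

Let $\mathcal B$ be the event that both groups have at least $\alpha I$ members. On $\mathcal B$ the configuration lies in $\mathcal M$. Since $R^*$ is concave in $\pi$, we have $E[R^*1_{\mathcal B}]\le R_0$. It therefore suffices to prove
\begin{equation}\label{goal}
E[\ell(\hat z,z)1_{\mathcal B}]\ge R_0e^{cn/I}.
\end{equation}

We may assume that $\hat z$ is a randomized function of $u_1,\dots,u_I$, by the Hunt--Stein argument. Indeed, draw the $\log\sigma_i$ independently and uniformly on $[-S,S]$. As $S\to\infty$, the law of $(u_i,\log|\mathbf y_i|)_{i\le I}$ is within $o(1)$ in total variation of the law in which the second coordinates are independent uniforms on $[-S,S]$. These can be simulated, and the error vanishes in the limit.

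\emph{Step 1: the two signs require different decisions.} Put $x=\min(\epsilon/4,1/n)$ and $\mathcal E=\{|r|\le x,\ q\le1/2\}$. On $\mathcal E$, the expression in braces in \eqref{ar1} for $f_1^+$ exceeds that for $f_2^+$ by
\[
4\phi\{\epsilon(1-q)-r\}\ge\phi\epsilon .
\]
The expression for $f_2^+$ is at most $1+\phi^2-\phi\epsilon+2/n$, and $f_1^+$ has the smaller prefactor. Hence, on $\mathcal E$,
\begin{equation}\label{gap}
f_2^+-f_1^+\ \ge\ \gamma:=c\min(1,n\epsilon)\,e^{cn\epsilon}(1+\phi^2)^{-n/2}.
\end{equation}
By symmetry, $f_1^--f_2^-\ge\gamma$ on $\mathcal E$.

Next we show that the uniform measure $|\mathcal E|$ is at least $cx\sqrt n$. Write $u=\xi/|\xi|$ with $\xi$ standard normal. Then $\sum\xi_t\xi_{t+1}=v^\top\xi$, where $v$ is supported on the odd coordinates, depends only on the even coordinates $\xi_{\rm ev}$, and satisfies $|v|\le2|\xi_{\rm ev}|$. The variable $\zeta=v^\top\xi/|v|$ is standard normal and independent of $\xi'=\xi-\zeta v/|v|$. Consider the event
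\[
\sum_{t\text{ even},\ t<n}\xi_t^2\ge\max(18,n/8),\qquad \xi_1'^2+\xi_n'^2\le4,
\]
which depends only on $\xi'$. The first condition has probability at least $c$. Given the coordinates in it, the second has probability at least $1/2$ by Markov's inequality. If also $|\zeta|\le x\sqrt n/6\le1$, then $|r|\le2|\zeta|/|\xi_{\rm ev}|\le x$ and $q\le9/18$. Thus
\[
|\mathcal E|\ge cx\sqrt n\ge c\min(1,n\epsilon)\,n^{-1/2}.
\]

The average of the two precision matrices under $+$ is tridiagonal. Its off-diagonal entries are $-\epsilon$. Its diagonal entries are $1+\phi^2+\epsilon^2$, except that the first and last equal $1$. In Gaussian elimination the first pivot is $1$, the next $n-2$ are at least $1+\phi^2$, and the last is at least $1-\epsilon^2$. So \eqref{m2} gives $R_0\le Cn^{-1/2}(1+\phi^2)^{-n/2}$. Combining these bounds,
\begin{equation}\label{rel}
\gamma|\mathcal E|\ge cR_0\min(1,n\epsilon)^2e^{cn\epsilon}.
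\end{equation}

\emph{Step 2: the error for one individual.} Let $\check z_i$ be any estimate of $z_i$. Fix the other series and the randomization, so that $\check z_i$ is a function of $u_i$. Its error probabilities under the two signs are each at least $R_0$. By \eqref{gap}, their sum is at least $2R_0+\gamma|\mathcal E|/2$.

Given the other labels $z_{-i}$, let $P^\pm$ be the laws of the other series. Their Kullback--Leibler divergence is at most $CnI\epsilon^2$, by (F1). We use the inequality $\int\min(dP^+,dP^-)\ge\frac12e^{-\mathrm{KL}(P^+,P^-)}$ (Tsybakov, 2009, Lemma 2.6). With \eqref{rel}, it gives
\[
\Pr(\check z_i\ne z_i\mid z_{-i})\ge R_0\big\{1+c\min(1,n\epsilon)^2\exp(cn\epsilon-CnI\epsilon^2)\big\},
\]
with constants that do not depend on $\kappa$. Now fix $\kappa$ small. If $n\le I$, then $n\epsilon=\kappa\sqrt{n/I}$ and $nI\epsilon^2=\kappa^2$, so the expression in braces is at least $1+c'n/I$. If $n>I$, then $n\epsilon\ge\kappa$ and the exponent is $(c\kappa-C\kappa^2)n/I$, so the expression is at least $1+c'e^{c'n/I}$. In both cases it is at least $e^{c''n/I}$.

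With probability at least $1-2e^{-cI}$, the labels $z_{-i}$ alone ensure $\mathcal B$. Let $H$ denote the Hamming distance divided by $I$. Averaging over $i$, we obtain
\begin{equation}\label{ham}
E[H(\check z,z)1_{\mathcal B}]\ge(1-2e^{-cI})R_0e^{cn/I}.
\end{equation}

\emph{Step 3: label switching.} A \emph{naming} of $\hat z$ is a vector in $\{1,2,*\}^I$ obtained by calling at most one output cluster $1$, at most one other $2$, and the rest $*$. There are at most $(I+1)^2$ namings $v$, and $\ell(\hat z,z)=\min_vH(v,z)$. Define a reference labelling by $\tilde z_i=1$ if $r(u_i)>0$, and $\tilde z_i=2$ otherwise.

We claim that for each fixed $s\in(0,\alpha/2)$ there is $b(s)>0$ with the following property. For large $I$, on $\mathcal B$ and outside an event of probability at most $CI^2e^{-cnI}$:
\begin{enumerate}
\item[(i)] both classes of $\tilde z$ have at least $\alpha I/2$ members;
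\item[(ii)] every naming $v$ with $H(v,\tilde z)\ge s$ has $H(v,z)\ge H(\tilde z,z)+b(s)$.
\end{enumerate}
The proof of \eqref{subg} applies to $r$ and gives $\Pr(\tilde z_i\ne z_i)\le Ce^{-cn}$. For $n\ge n_0(s)$, it follows that $H(\tilde z,z)\le s/3$ except with probability $2^I(Ce^{-cn})^{sI/3}\le e^{-c'nI}$. The triangle inequality then gives (i), and (ii) with margin $s/3$.

For $n<n_0(s)$, note that $\epsilon\to0$ as $I\to\infty$, and that $\tilde z$ is the Bayes rule at $\epsilon=0$. Let $m_i$ be the value of $|f_\phi-f_{-\phi}|/(f_\phi+f_{-\phi})$ at $u_i$. This function is positive almost everywhere and all densities are bounded. So there is a fixed $t>0$ with $\Pr(m_i<t)\le s/4$ under either sign. Also $\Pr(\tilde z_i=1)=1/2+O(\epsilon)$ under either sign. By Hoeffding's inequality, except with probability $Ce^{-cI}$, statement (i) holds and at most $sI/2$ of the $m_i$ are below $t$.

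Now condition on such data, on the sign and on the randomization. The labels are independent, and a naming $v$ with $H(v,\tilde z)\ge s$ has
\[
E[H(v,z)-H(\tilde z,z)]\ge I^{-1}\sum_{i:\,v_i\ne\tilde z_i}m_i-C\epsilon\ge st/2-C\epsilon .
\]
Hoeffding's inequality and a union bound over namings give (ii) with margin $st/4$. This proves the claim.

Apply the claim with $s_1=\alpha/4$ and with $s_2=\min\{\alpha/8,b(s_1)\}$. Let $\check z$ be a naming with $H(\check z,\tilde z)<s_2$ if one exists, and let $\check z=\tilde z$ otherwise. In the second case, (ii) gives $H(\check z,z)\le\ell(\hat z,z)$. In the first case, (i) shows that both named clusters of $\check z$ have at least $(\alpha/2-s_2)I$ members. Any other naming $v$ renames one of them, so $H(v,\tilde z)\ge\alpha/2-2s_2\ge s_1$. Then $H(v,z)\ge H(\tilde z,z)+s_2\ge H(\check z,z)$, and again $H(\check z,z)\le\ell(\hat z,z)$.

Combining this with \eqref{ham} and $R_0\ge e^{-Cn}$ gives
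\[
E[\ell(\hat z,z)1_{\mathcal B}]\ge R_0\big\{(1-2e^{-cI})e^{cn/I}-CI^2e^{Cn-cnI}\big\}\ge R_0e^{cn/(2I)}
\]
for $I\ge I_0$, with $I_0$ independent of $n$. This is \eqref{goal}. \qed

\section{Proof of Theorem \ref{nosep}}\label{app3}

Let $r=2G-1$. We have $D(P_Q,P_{\hat Q_G})\le2\Delta$, and $E\sqrt n\Delta\le CI^{-1/2}$ by Lemma \ref{conc}. Lemma \ref{inverse} with $m=2G$ and Jensen's inequality give
\[
\sqrt n\,E\,W_1(\hat Q_G,Q)\le C\big(I^{-1/2}+I^{-1/(2r)}\big).
\]
This is the upper bound.

For the lower bound we match moments, as in Heinrich and Kahn (2018). Let $p_h$ be the density of a series with coefficients $(h/\sqrt n,0,\dots,0)$ and unit innovation variance. Put $\epsilon=\kappa I^{-1/(2r)}$ with $\kappa$ small. Each individual independently receives $h=j\epsilon$ with probability $2^{1-r}\binom rj$. Under the first prior $j$ ranges over the even integers in $[0,r]$, and under the second over the odd ones. Each prior produces at most $G$ groups.

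Let $p_{\rm ev}$ and $p_{\rm od}$ be the marginal densities of one series. Their difference is a multiple of an $r$th finite difference. It equals $\pm2^{1-r}\epsilon^r$ times an average of $\partial_h^rp_h$ over $h\in[0,r\epsilon]$. Also $p_{\rm ev}\ge2^{1-r}p_0$. By Jensen's inequality, Cauchy--Schwarz and (F3),
\[
\chi^2(p_{\rm od},p_{\rm ev})\le C\epsilon^{2r}\sup_h\int\frac{(\partial_h^rp_h)^2}{p_0}\le C\epsilon^{2r}\sup_h\Big(\int\frac{p_h^3}{p_0^2}\Big)^{1/2}.
\]
The precision matrix of $p_h$ has eigenvalues $1+\mu_j$ with $|\mu_j|\le C\kappa/\sqrt n$, and $p_0$ is standard normal. Hence
\[
\int\frac{p_h^3}{p_0^2}=\prod_j\frac{(1+\mu_j)^{3/2}}{(1+3\mu_j)^{1/2}}\le\exp\Big(C\sum_j\mu_j^2\Big)\le C .
\]
So $\chi^2(p_{\rm od},p_{\rm ev})\le C\kappa^{2r}/I$. For small $\kappa$, the two laws of the full sample are within $1/2$ in total variation.

Any $Q$ produced by the first prior is at $W_1$ distance at least $\epsilon/\sqrt n$ from any $Q$ produced by the second, because their supports are that far apart. An estimator with error below $\epsilon/(2\sqrt n)$ therefore identifies the prior. Every test errs with average probability at least $1/4$, so the minimax risk is at least $\epsilon/(8\sqrt n)$. \qed

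\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35, 608--633.

Bakshi, A., Liu, A., Moitra, A. and Yau, M. (2023). Tensor decompositions meet control theory: learning general mixtures of linear dynamical systems. arXiv:2307.06538.

Chen, Y. and Poor, H. V. (2022). Learning mixtures of linear dynamical systems. arXiv:2201.11211.

Dreveton, M., G\"ozeten, A., Grossglauser, M. and Thiran, P. (2024). Universal lower bounds and optimal rates: achieving minimax clustering error in sub-exponential mixture models. arXiv:2402.15432.

Gil-Pelaez, J. (1951). Note on the inversion theorem. \emph{Biometrika} 38, 481--482.

Goldfeld, Z., Greenewald, K. and Kato, K. (2020). Asymptotic guarantees for generative modeling based on the smooth Wasserstein distance. arXiv:2002.01012.

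Goldfeld, Z., Greenewald, K., Niles-Weed, J. and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Trans. Inform. Theory} 66. arXiv:1905.13576.

Heinig, G. and Rost, K. (1984). \emph{Algebraic Methods for Toeplitz-like Matrices and Operators}. Birkh\"auser.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46, 2844--2870.

Lee, J., Jedra, Y., Prouti\`ere, A. and Yun, S.-Y. (2025). Near-optimal clustering in mixture of Markov chains. arXiv:2506.01324.

Lu, Y. and Zhou, H. H. (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

Micchelli, C. A. and Milman, P. (1980). A formula for Kergin interpolation in $\R^k$. \emph{J. Approx. Theory} 29, 294--296.

Nguyen, H. D., McLachlan, G. J., Orban, P., Bellec, P. and Janke, A. L. (2017). Maximum pseudolikelihood estimation for model-based clustering of time series data. \emph{Neural Comput.} 29. arXiv:1602.08787.

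Ren, B. and Barnett, I. (2020). Autoregressive mixture models for clustering time series. arXiv:2006.16539.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}

Roizman, V., Jonckheere, M. and Pascal, F. (2019). A flexible EM-like clustering algorithm for noisy data. arXiv:1907.01660.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, no. 82.

Song, M., Lee, S. and Ng, S. (2026). Empirical Bayes estimation in heterogeneous coefficient panel models. arXiv:2601.07059.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Tyler, D. E. (1987). Statistical analysis for the angular central Gaussian distribution on the sphere. \emph{Biometrika} 74, 579--589.

Wei, Y. and Nguyen, X. (2022). Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences. \emph{Ann. Statist.} 50. arXiv:2004.05542.

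Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.

\endgroup
\end{document}
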